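# Tight Error Floors over All Aggregation Rules for Convex Federated Learning with Flexible Local Training and Bounded-Variance Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**—In federated learning over dynamic links, a client may stop training and upload after any number of SGD steps in a window $[E,E_{\max}]$. Known guarantees for aggregating such uploads leave a residual error. We determine how small this residual can be for any server. We consider convex $L$-smooth losses, a fixed local learning rate $\gamma\le 1/(2L)$, and client gradients within $\phi$ of the global gradient. The gradient noise is unbiased with variance at most $\sigma^2$; its law is unknown and may depend arbitrarily on the model. For $E\ge2$ and $E_{\max}\ge2E$, the minimax error with unlimited uploads is

$$\Theta\Big(\min\big\{L\gamma^2E\sigma^2,\ \gamma\sigma^2+\gamma\sigma\phi\sqrt E\big\}\Big).$$

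The lower bound comes from pairs of tasks that have different optima but identically distributed uploads for every training length of at least $E$ steps. When $\gamma LE\le1/2$, the floor does not depend on heterogeneity, and an efficient server attains it with one step of flexibility. For longer training, our optimal server uses exhaustive search and unrestricted start models. We show that a server confined to a bounded set of models instead pays $\gamma\sigma^2+\gamma E\phi^2$, up to a logarithmic factor, once $\gamma LE$ exceeds a logarithmic threshold.

**Index Terms**—Asynchronous federated learning, flexible local training, model aggregation, client drift, minimax lower bounds

## 1 Introduction

Devices in federated learning (FL) often communicate over links whose quality changes quickly. Wu, Boban, and Dressler [1] proposed to let each device end its local training when the link is good, anywhere between a minimum and a maximum amount of work. The devices run plain stochastic gradient descent (SGD), and the server compensates for their uneven progress through its aggregation weights. The resulting convergence bound retains a term proportional to $\phi^2+\sigma^2$, where $\phi$ measures data heterogeneity and $\sigma$ gradient noise.

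Many other methods also keep the clients simple and improve the server [2]–[6]. This raises a question that the analysis of one method cannot settle. Which part of the residual error is the fault of the aggregation rule, and which part is already lost when a client uploads only the end point of its training?

In this paper, we answer this question for smooth convex learning with bounded-variance noise and $\gamma L\le1/2$. The server may use any amount of memory and computation, send different models to different clients, and collect uploads forever. The answer is governed by

$$\ell=\gamma\sigma\sqrt E,$$

the distance by which noise can displace a client before its earliest upload, where $E\ge2$. Our contributions are the following.

1) We prove that the optimal error floor has order $\min\{L\ell^2,\gamma\sigma^2+\phi\ell\}$ whenever $E_{\max}\ge2E$. The window in [1] has exactly this ratio. The lower bound holds for every window, including an infinite one.
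2) For $\gamma LE\le1/2$, we give an efficient server that reaches the floor using only the lengths $E$ and $E+1$. It eliminates the drift term $L\gamma^2E^2\phi^2$ of the standard FedAvg analysis without changing the clients.
3) For servers that send models from a ball, we determine the floor up to a logarithmic factor when training is long and $E_{\max}\ge 2E$. It is $\gamma\sigma^2+\gamma E\phi^2$. The lower bound covers every rule based on convex combinations, including that of [1].

Our lower bounds use noise that depends discontinuously on the model and makes rare large jumps. This is allowed by the usual variance assumption. We do not claim these bounds for Gaussian noise, almost surely bounded noise, or smooth per-sample losses.

Section 2 reviews earlier work, and Section 3 describes the system and the algorithms. Section 4 states the results and proves the upper bounds. Section 5 constructs the hard scenarios, and Section 6 concludes.

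## 2 Related Work

### 2.1 Approaches to Heterogeneous Local Training

**Changing the server.** FedAvg [2] averages the uploads. FedAsync [3] and FedBuff [4] discount stale ones, FedNova [5] normalizes by the number of local steps, and FedOpt [6] applies a server optimizer. The weights in [1] depend on model distances and step counts. All are servers in the sense of Section 3.

**Changing the client.** SCAFFOLD [7] and ProxSkip [8] add correction terms to the local steps. Mangold et al. [9] cancel the first-order bias of FedAvg by Richardson–Romberg extrapolation, which changes the local learning rate and uses higher smoothness. These methods alter the client and fall outside our lower bounds.

**Changing the initialization.** Dandi et al. [10] and Sun and Tao [11] displace the model from which a client starts. Our servers share this idea. They choose the displacement so that training ends at a prescribed point, as in a shooting method.

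### 2.2 Lower Bounds in the Analysis of FL

The standard analysis of FedAvg contains terms of order $L\gamma^2E\sigma^2$ and $L\gamma^2E^2\phi^2$ [12]. Glasgow, Yuan, and Ma [13] obtained sharp lower bounds for FedAvg through the bias of the SGD iterates. Their result is the closest predecessor of our noise bound. Patel et al. [14] give further bounds for local SGD. Charles and Konečný [15] and Wang [16] characterize the bias of families of local update rules.

These results concern specified algorithms or families. They leave open whether another server could estimate the bias and subtract it. To our knowledge, no earlier work bounds the noise-induced floor for all servers or identifies the mixed term $\phi\ell$.

### 2.3 Proof Techniques

We use Le Cam's two-point method and the inexact-gradient viewpoint of [17]. Model-dependent noise is a familiar tool for oracle lower bounds [18]. It is known that a stochastic matrix can have several stochastic roots [19]. Here we need distinct SGD kernels whose powers all agree from the $E$-th onward. Our kernels use the modulus of the iterate as a clock, an idea also present in the parabolic Azéma martingale [20].

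**TABLE 1: Notation**

| Notation | Definition |
|---|---|
| $f_i,\ F,\ x_*,\ F_*$ | local loss, global loss, a minimizer, minimum value |
| $\gamma,\ L$ | local learning rate, smoothness constant |
| $\sigma,\ \phi$ | noise and heterogeneity bounds |
| $E,\ E_{\max}$ | least and greatest number of local steps |
| $\ell$ | $\gamma\sigma\sqrt E$ |
| $T_i$ | exact gradient step $x\mapsto x-\gamma\nabla f_i(x)$ |
| $\Vert Y\Vert_{\rm rms}$ | $(\mathbb E\Vert Y\Vert^2)^{1/2}$ |
| $c,\ C$ | positive absolute constants |

## 3 System Design

### 3.1 Learning Objective

There are $N$ clients with losses $f_i:\mathbb R^d\to\mathbb R$. The goal is to minimize $F=\frac1N\sum_i f_i$.

### 3.2 System Components

#### 3.2.1 Client

A *job* consists of a client $i$, a start model $z$, and a length $h\in\{E,\dots,E_{\max}\}$. The client sets $y_0=z$, performs

$$y_{t+1}=y_t-\gamma\big(\nabla f_i(y_t)+\xi_t\big),\qquad 0\le t<h,$$

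and uploads $y_h$. Given $y_t$, the noise $\xi_t$ is drawn afresh from a law that depends only on $i$ and $y_t$. Local training is thus a Markov chain. An *instance* consists of the losses and these noise laws.

#### 3.2.2 Server

A server knows $d,N,L,\gamma,\sigma,\phi$ and the window, but not the instance. It issues jobs adaptively, possibly at random. It emits models $\hat x_1,\hat x_2,\dots$, each after almost surely finitely many jobs. The *optimal error floor* is

$$\mathcal E=\inf_{\text{server}}\ \sup_{\text{instance}}\ \limsup_{k\to\infty}\ \mathbb E\,[F(\hat x_k)-F_*],$$

where instances of all sizes $d,N$ satisfy the assumptions in Section 4.1. We write $\mathcal E_D$ for the same quantity when all start models, and a minimizer of $F$, must lie in the ball $\Vert x\Vert\le D$.

In [1], the link decides the lengths and arrival times. Our server can simulate any such environment that does not depend on the hidden local iterates, so our lower bounds apply there.

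Conversely, suppose the link chooses lengths independently of the gradient noise, and every client produces every length infinitely often. A server can then obtain any desired job by resending its start model until the desired length occurs. Our upper bounds therefore also apply, at the cost of waiting.

### 3.3 Steering and Aggregation Algorithms

Algorithm 1 finds a start model from which $E$ local steps end near a target $x$.

> **Algorithm 1** `Steer`$(i,x)$
>
> *Iterative version, with parameter $m$.* Set $z_0=x$. For $j=0,\dots,m-1$, obtain an upload $y$ of length $E$ from $z_j$ and set $z_{j+1}=z_j+x-y$. Return $z_m$.
>
> *Search version.* Enumerate $\mathbb Q^d$ as $z_1,z_2,\dots$. For $j=1,2,\dots$, average $2^j$ uploads of length $E$ from $z_j$. Return the first $z_j$ whose average is within $2\ell$ of $x$.

Algorithm 2 subtracts two uploads of different lengths, which cancels the first $E$ steps in expectation.

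> **Algorithm 2** `Aggregate`, with width $W$ and server steps $\eta_k$
>
> For $k=1,2,\dots$:
> 1. For each client $i$, compute $z^i=$ `Steer`$(i,x_k)$.
> 2. From $z^i$, obtain fresh uploads $y^i_E$ and $\tilde y^i_{E+W}$ in two separate jobs.
> 3. Set $\hat G=\frac1{N\gamma W}\sum_i(y^i_E-\tilde y^i_{E+W})$ and $x_{k+1}=x_k-\eta_k\hat G$.

## 4 Aggregation Design and Convergence Analysis

### 4.1 Assumptions of Function Properties

Throughout, $\gamma L\le1/2$, $\sigma>0$, $\phi\ge0$, and $2\le E<E_{\max}\le\infty$.

**Assumption 4.1.** Each $f_i$ is convex and $L$-smooth, and $F$ has a minimizer $x_*$.

**Assumption 4.2.** $\mathbb E[\xi_t\mid y_t]=0$ and $\mathbb E[\Vert\xi_t\Vert^2\mid y_t]\le\sigma^2$.

**Assumption 4.3.** $\Vert\nabla f_i(x)-\nabla F(x)\Vert\le\phi$ for all $i$ and $x$.

Assumption 4.3 is the heterogeneity condition of [1]. Assumption 4.2 is the usual variance form of the noise condition, which [1] states as an almost sure bound. We assume neither bounded gradients nor a Polyak–Łojasiewicz inequality.

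### 4.2 Main Results

All three theorems are under the conditions of Section 4.1.

**Theorem 4.1 (Optimal floor).** Let $\bar W=\min\{E_{\max}-E,E\}$. Then

$$c\min\{L\ell^2,\ \gamma\sigma^2+\phi\ell\}\ \le\ \mathcal E\ \le\ C\min\Big\{L\ell^2,\ \frac{E}{\bar W}\gamma\sigma^2+\phi\ell\Big\}.$$

In particular, the bounds match when $E_{\max}\ge2E$. The lower bound already holds with $N\le2$ and $d\le2$.

**TABLE 2: Order of the optimal floor when $E_{\max}\ge2E$**

| Regime | Floor |
|---|---|
| $\gamma LE\le1$, any $\phi$ | $L\gamma^2E\sigma^2$ |
| $\gamma LE\ge1$ and $\phi\le\sigma/\sqrt E$ | $\gamma\sigma^2$ |
| $\gamma LE\ge1$ and $\sigma/\sqrt E\le\phi\le L\ell$ | $\gamma\sigma\phi\sqrt E$ |
| $\gamma LE\ge1$ and $\phi\ge L\ell$ | $L\gamma^2E\sigma^2$ |

**Theorem 4.2 (Efficient server for short training).** Suppose $\gamma LE\le1/2$. Run Algorithm 2 with $W=1$, a constant $\eta\le1/(8L)$, and iterative steering with $m\ge2$. Each iteration uses $m+2$ jobs per client, and the average $\bar x_K$ of $x_1,\dots,x_K$ satisfies

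$$\mathbb EF(\bar x_K)-F_*\le\frac{\Vert x_1-x_*\Vert^2}{\eta K}+\frac{18\eta E\sigma^2}{N}+\frac{3\phi^2}{4^mL}+27L\ell^2 .$$

The first three terms can be made arbitrarily small. The last is optimal up to a constant by Theorem 4.1.

**Theorem 4.3 (Bounded servers under long training).** Let $D\ge\gamma E\phi+\ell$ and $\Lambda=\ln\big(eD/(\gamma\sigma)\big)$. If $\gamma LE\ge100\Lambda$, then

$$\mathcal E_D\ge c\Big(\gamma\sigma^2+\frac{\gamma E\phi^2}{\Lambda}\Big).$$

If $E_{\max}\ge2E$, then $\mathcal E_D\le5(\gamma\sigma^2+\gamma E\phi^2)$.

### 4.3 Motivation of the Design

The difference between uploads of lengths $E$ and $E+1$ has mean $\gamma\,\mathbb E\nabla f_i(y_E)$. Steering places $y_E$ within $O(\ell)$ of the target. The server therefore sees gradients at resolution $\ell$, which costs $L\ell^2$ by smoothness.

With a wider window, the server can average over a block of steps. It then pays only for the disagreement between clients over the distance $\ell$, which is $\phi\ell$, and for the usual SGD error $\gamma\sigma^2$.

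### 4.4 Proof of Convergence

We start with standard facts, proved in Appendix A.1.

**Lemma 4.1.** Let $f$ be a local loss, $T=I-\gamma\nabla f$, and let $y_t$ be its SGD iterates.

(a) $T$ is nonexpansive and onto, and $\Vert T^tx-x\Vert\le\gamma t\Vert\nabla f(x)\Vert$.

(b) If $y_0=z$, then $\Vert y_t-T^tz\Vert_{\rm rms}\le\gamma\sigma\sqrt t$.

(c) For all $x,y,u$, we have $f(x)-f(u)\le\langle\nabla f(y),x-u\rangle+\frac L2\Vert y-x\Vert^2$.

(d) For every fixed $u$,

$$\mathbb Ef(y_{t+1})-f(u)\le\frac{\mathbb E\Vert y_t-u\Vert^2-\mathbb E\Vert y_{t+1}-u\Vert^2}{2\gamma}+\gamma\sigma^2 .$$

The next lemma turns approximate gradient information into a bound on the floor.

**Lemma 4.2.** Let $X\ni x_*$ be a known closed convex set. Suppose that for each $x\in X$ the server can draw a pair $(\hat G,w)$ with

$$\mathbb EF(w)-F_*\le\langle\mathbb E\hat G,x-x_*\rangle+\delta,\qquad \mathbb E\Vert\hat G\Vert^2\le A(1+\Vert x-x_*\Vert^2),\tag{1}$$

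where $A$ may depend on the instance. Then some server has limiting error at most $\delta$.

*Proof.* Let $x_{k+1}$ be the projection of $x_k-\hat G_k/k$ onto $X$. Put $r_k=\mathbb E\Vert x_k-x_*\Vert^2$ and $\Delta_k=\mathbb EF(w_k)-F_*\ge0$. Then

$$r_{k+1}\le r_k-\frac2k(\Delta_k-\delta)+\frac{A(1+r_k)}{k^2}.$$

Dropping $\Delta_k$ gives $r_k=O(1+\ln k)$. Hence $\sum_k(1+r_k)/k^2$ converges, and the partial sums of $\sum_k(\Delta_k-\delta)/k$ are bounded above. Output the average of the $w_k$ with weights $1/k$. The claim follows from convexity and the divergence of $\sum_k1/k$. ∎

**Lemma 4.3.** The search version of Algorithm 1 stops almost surely. A fresh run from its output satisfies

$$\Vert y_{E+t}-T_i^tx\Vert_{\rm rms}\le6\ell,\qquad0\le t\le E.$$

*Proof.* Draw all the averages in advance, and let $e_j$ be the deviation of the $j$-th from its mean. By Lemma 4.1(b), that mean is within $\ell$ of $T_i^Ez_j$, and $\sum_j\mathbb E\Vert e_j\Vert^2\le\ell^2$. In particular, $e_j\to0$ almost surely.

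Since $T_i^E$ is continuous and onto, infinitely many $j$ satisfy $\Vert T_i^Ez_j-x\Vert\le\ell/2$. The search therefore stops at some index $J$. There, $\Vert T_i^Ez_J-x\Vert\le3\ell+\Vert e_J\Vert$, whose root mean square is at most $4\ell$. Nonexpansiveness and Lemma 4.1(b) give the bound $4\ell+\sqrt2\ell$. ∎

**Lemma 4.4.** Fix $x$. Suppose the SGD iterates of every client, from a possibly random $y_0^i$, satisfy $\Vert y^i_t-T_i^tx\Vert_{\rm rms}\le\varrho$ for $0\le t\le W$. Put $G=\frac1{N\gamma W}\sum_i\mathbb E(y^i_0-y^i_W)$. Then

$$\frac1{NW}\sum_i\sum_{t=1}^W\mathbb EF(y^i_t)-F_*\le\langle G,x-x_*\rangle+\frac{\varrho^2}{2\gamma W}+\phi\varrho+\gamma W\phi^2+\gamma\sigma^2 .$$

*Proof.* Sum Lemma 4.1(d) with $u=x_*$. Expanding squares around $x$ gives

$$\mathbb E\Vert y_0^i-x_*\Vert^2-\mathbb E\Vert y_W^i-x_*\Vert^2\le2\langle\mathbb E(y_0^i-y_W^i),x-x_*\rangle+\varrho^2 .$$

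This proves the claim with $f_i(y_t^i)$ in place of $F(y_t^i)$ and without the terms in $\phi$.

Let $v_t=(I-\gamma\nabla F)^tx$. Assumption 4.3 and nonexpansiveness give $\Vert T_i^tx-v_t\Vert\le\gamma t\phi$. The functions $f_i-F$ are $\phi$-Lipschitz and sum to zero at $v_t$. Replacing $f_i$ by $F$ therefore costs at most $\phi(\varrho+\gamma W\phi)$ on average. ∎

**Upper bound in Theorem 4.1.** Use $\hat G$ from Algorithm 2 with search steering. Lemmas 4.1(a) and 4.3 give

$$\Vert\hat G\Vert_{\rm rms}\le\frac{12\ell}{\gamma W}+\phi+L\Vert x-x_*\Vert,$$

so the moment condition in (1) holds.

First take $W=1$ and $w=x$. Then $\mathbb E\hat G=\frac1N\sum_i\mathbb E\nabla f_i(y_E^i)$. Lemma 4.1(c) gives (1) with $\delta=18L\ell^2$. If $\ell<\gamma\phi$, then $L\ell^2\le\phi\ell$ and we are done.

Otherwise, take $W=\min\{\bar W,\lfloor\ell/(\gamma\phi)\rfloor\}$, or $W=\bar W$ if $\phi=0$. Let $w$ average fresh uploads of all lengths $E+1,\dots,E+W$ from the steered starts of all clients. Lemma 4.4, applied from local time $E$ with $\varrho=6\ell$, gives (1) with

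$$\delta=\frac{18\ell^2}{\gamma W}+6\phi\ell+\gamma W\phi^2+\gamma\sigma^2 .$$

Here $\ell^2/(\gamma W)\le\gamma\sigma^2E/\bar W+2\phi\ell$ and $\gamma W\phi^2\le\phi\ell$. The server uses the better of the two procedures, and Lemma 4.2 completes the proof. ∎

**Upper bound in Theorem 4.3.** Let $X$ be the ball of radius $D$, and start every client at $x$ without steering. Lemma 4.4 applies with $W=2E$ and $\varrho=\sqrt2\ell$. Since $\sqrt2\phi\ell\le\gamma\sigma^2+\gamma E\phi^2/2$, its error terms total at most $\frac52(\gamma\sigma^2+\gamma E\phi^2)$.

Let $w$ average the uploads of lengths $E+1,\dots,2E$. Every term $F(y_t^i)-F_*$ is nonnegative, so the expected error of $w$ is at most twice the left side of Lemma 4.4. Thus (1) holds with $\hat G=\frac1{N\gamma E}\sum_i(x-y^i_{2E})$ and $\delta=5(\gamma\sigma^2+\gamma E\phi^2)$. The moment condition follows from Lemma 4.1(a) and (b). ∎

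Theorem 4.2 is proved in Appendix A.2.

## 5 Indistinguishable Scenarios

We specify noise through the law of the next iterate. Assumption 4.2 then requires mean $y-\gamma\nabla f_i(y)$ and total variance at most $\gamma^2\sigma^2$. To "move to $\pm u$ with mean $m$" means to use the unique law on these two points with that mean.

### 5.1 Reduction to Two Instances

**Lemma 5.1.** Suppose two instances, with global losses $F$ and $\tilde F$, give the same upload law for every permitted job. Let $p$ minimize $F$. Suppose $F$ is $\lambda/2$-strongly convex on the ball of radius $\Delta/(4\lambda)$ around $p$, $\tilde F$ is $2\lambda$-smooth, and $\Vert\nabla\tilde F(p)\Vert\ge\Delta$. Then the floor is at least $\Delta^2/(128\lambda)$.

*Proof.* If $\Vert x-p\Vert\ge\Delta/(4\lambda)$, convexity gives $F(x)-F_*\ge\Delta^2/(64\lambda)$. Otherwise $\Vert\nabla\tilde F(x)\Vert\ge\Delta/2$, so $\tilde F(x)-\tilde F_*\ge\Delta^2/(16\lambda)$. The two errors thus sum to at least $\Delta^2/(64\lambda)$ at every point. Each output $\hat x_k$ has the same law in both instances. ∎

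### 5.2 Scenario Without Heterogeneity

**Proposition 5.1.** With one client in one dimension, $\mathcal E\ge c\min\{L\ell^2,\gamma\sigma^2\}$.

*Proof.* Set

$$\lambda=\min\Big\{\frac L2,\frac1{\gamma E}\Big\},\qquad\rho=1-\gamma\lambda,\qquad b=\frac\ell4,\qquad\varepsilon=\frac{\gamma\lambda E}{16}\le\frac1{16}.$$

Let $g(u)=\varepsilon(b-u)_+^2/b$ for $u\ge0$. For $j\in\{1,2\}$, put $\kappa_j=jb/E$ and

$$m_j(x)=\rho x+\rho g(|x|)-g(|x|+\kappa_j),\qquad F_j'(x)=\frac{x-m_j(x)}\gamma .$$

*Losses.* We have $|g'|\le2\varepsilon$, and $g'$ is $2\varepsilon/b$-Lipschitz. Hence $m_j(x)-\rho x$ has Lipschitz constant at most $4\varepsilon/E+2\varepsilon\gamma\lambda\le\gamma\lambda/2$. Each $F_j$ is therefore $\lambda/2$-strongly convex and $3\lambda/2$-smooth.

*Noise outside $(-b,b)$.* Here $m_j(x)=\rho x$. Move to $\rho x$ if $|\rho x|\ge b$, and otherwise to $\pm b$ with mean $\rho x$. The variance is at most $2b^2/E$. This rule is common to both instances, and it never enters $(-b,b)$.

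*Noise inside $(-b,b)$.* Put $u=|x|$ and $u^+=\min\{u+\kappa_j,b\}$. Move to $\pm u^+$ with mean $m_j(x)$. To see that this is possible, note that

$$-\gamma\lambda g(u^+)\le\rho g(u)-g(u^+)\le2\varepsilon(u^+-u).$$

The quantity $\gamma\lambda g(u^+)$ vanishes if $u^+=b$, and otherwise is at most $b/E\le u^+-u$. Thus $|m_j(x)-\rho x|\le u^+-u$, which implies $|m_j(x)|\le u^+$. The variance is at most

$$2b\big(u^+-|m_j(x)|\big)\le2b(2\kappa_j+\gamma\lambda b)\le10b^2/E\le\gamma^2\sigma^2 .$$

*Equality of uploads.* Starts outside $(-b,b)$ behave identically in both instances. From a start $z$ inside, $|y_t|$ reaches $b$ within $E$ steps and stays there. Let $\Psi(x)=x+g(|x|)$. In both instances, for $|x|\le b$,

$$\mathbb E[\Psi(y_{t+1})\mid y_t=x]=m_j(x)+g(u^+)=\rho\Psi(x).$$

Since $\Psi(\pm b)=\pm b$, for every $h\ge E$ the upload lies in $\{\pm b\}$ and has mean $\rho^h\Psi(z)$. This determines its law, which does not depend on $j$.

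*Separation.* We have $|F_1'(0)|\le2\varepsilon b/(\gamma E)=\lambda b/8$, so the minimizer $p$ of $F_1$ satisfies $|p|\le b/4$. Put $s=b-|p|-\kappa_1$. Then $s\ge b/4\ge\kappa_1/2$, and

$$|F_2'(p)|=\frac{\varepsilon}{\gamma b}\big(s^2-(s-\kappa_1)_+^2\big)\ge\frac{\varepsilon}{\gamma b}\cdot\frac b4\cdot\frac{\kappa_1}2=\frac{\lambda b}{128}.$$

Lemma 5.1 gives $\mathcal E\ge c\lambda\ell^2$, as claimed. ∎

Both minimizers lie in $[-b,b]$, because $F_j'(\pm b)=\pm\lambda b$.

### 5.3 A Region That Leaves No Trace

For the remaining bounds, we change a client's loss inside a cube and make the client forget exactly what happened there. Fix $0<\lambda\le L/2$, and put

$$\tau=\frac1{\gamma\lambda}\ge4,\qquad\rho=1-\frac1\tau,\qquad b=\gamma\sigma\sqrt{\tau/6}.$$

The following lemma is proved in Appendix A.3.

**Lemma 5.2.** There is an even, $\lambda/2$-strongly convex, $3\lambda/2$-smooth function $a:\mathbb R\to\mathbb R$ with $a'(s)=\lambda s$ for $|s|\ge b$. There is also a Markov kernel $K$, with mean $s-\gamma a'(s)$ and variance at most $\gamma^2\sigma^2/2$, such that:

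(i) For $|s|\ge2b$, the step is deterministic. For $r\ge2b$, the chain cannot leave $(-\infty,r)$ or $[-r,r]$.

(ii) From any $s>b$, the chain is exactly uniform on $\{\pm b\}$ at every time $t\ge2\tau\ln(2s/b)+42\tau$.

Let $d\in\{1,2\}$ and $R\ge8b$. Put $Q=[R/4,3R/4]^d$ and let $p$ be its center. When $d=2$, we modify $a$ by setting $a'(s)=\lambda R\operatorname{sign}(s)$ for $|s|>R$, where $K$ takes the corresponding exact gradient step. Define

$$f_1(x)=\sum_{j=1}^da(x_j),\qquad f_2(x)=f_1(x-2p).$$

The second instance replaces $f_1$ by $f_1+\beta$, where

$$\beta(x)=\frac\lambda{16r^2}\big(r^2-\Vert x-p'\Vert^2\big)_+^2,\qquad r=R/6,\qquad\Vert p'-p\Vert=r/2 .$$

The function $\beta$ is supported in $Q$. Direct differentiation shows that $\nabla\beta$ is $\lambda/2$-Lipschitz, $\Vert\nabla\beta\Vert\le\lambda R/24$, and $\Vert\nabla\beta(p)\Vert=\lambda R/64$.

On $Q$, both $f_1$ and $f_2$ have Hessian $\lambda I$, and $\nabla F(x)=\lambda(x-p)$. All losses are therefore convex and $3\lambda/2$-smooth, and they are coercive. Since $|a'(s)-a'(s-R)|\le3\lambda R/2$, Assumption 4.3 holds whenever $2\lambda R\le\phi$. If the uploads are indistinguishable, Lemma 5.1 with $\Delta=\lambda R/128$ gives

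$$\text{floor}\ \ge\ 2^{-21}\lambda R^2.\tag{2}$$

Client 2 uses exact gradients. Client 1 uses exact gradients in $Q$. Elsewhere its coordinates move independently by $K$, apart from one distant region specified in Section 5.4. The two kernels of client 1 thus differ only in $Q$.

**Lemma 5.3.** Let $t_*=2\tau\ln(2R/b)+42\tau$. Suppose every path from $z$ that visits $Q$ first does so by time $E-t_*$. Then both instances give the same upload law from $z$ for every $h\ge E$.

*Proof.* Consider a start in $Q$. There $\Vert\nabla\beta\Vert\le\lambda s/6$ for each coordinate $s$. A step therefore multiplies each coordinate by a factor between $1-7/(6\tau)$ and $1-5/(6\tau)$.

After some deterministic number $j$ of steps, a coordinate falls below $R/4$. By Lemma 5.2(i), the path never returns to $Q$. At this time all coordinates lie in $(b,Re^{-j/(2\tau)}]$, and from then on they are independent $K$-chains. By Lemma 5.2(ii), the state is uniform on $\{\pm b\}^d$ at every time $t\ge t_*$, in both instances.

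Now couple the two paths from $z$ until their first visit to $Q$. If there is no visit, they agree forever. If there is one, both have the same conditional law at all times $h\ge E$. ∎

### 5.4 Scenario With Heterogeneity

An unrestricted server could start far away and arrange for the client to be in $Q$ at time $E$. We prevent this with noise that diverts all such paths around $Q$.

**Proposition 5.2.** With two clients in two dimensions, together with the instances of Proposition 5.1, $\mathcal E\ge c\min\{L\ell^2,\phi\ell\}$.

*Proof.* Assume $\phi>0$. Take $d=2$, $R=\ell/8$, and $\lambda=\min\{L/2,\phi/(2R)\}$. Then $\lambda R^2$ has order $\min\{L\ell^2,\phi\ell\}$. If $\gamma\lambda E<700$, this is at most $C\min\{L\ell^2,\gamma\sigma^2\}$, and Proposition 5.1 suffices. Assume therefore that $E\ge700\tau$, which implies $R\ge8b$.

*Diversion.* Write the state as $(s,s')$, and define

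$$U=\{s+s'\ge20R,\ |s-s'|<4R\},\qquad n_0=\lceil E/4\rceil .$$

In $U$, a gradient step subtracts $R/\tau$ from both coordinates. After this step, client 1 keeps their sum and moves their difference $v$ to $\pm v^+$ with mean $v$, where

$$v^+=\min\{|v|+4R/n_0,\ 4R\}.$$

The variance is $\frac12((v^+)^2-v^2)\le16R^2/n_0\le\gamma^2\sigma^2$.

*Time of the first visit.* Consider a path that first visits $Q$ at time $t$. By Lemma 5.2(i), both coordinates are at least $R/4$ until then. Steps outside $U$ are consequently exact, and each step lowers $s+s'$ by at least $R/(2\tau)$.

We claim that $|s-s'|<4R$ throughout this part of the path. Suppose that $|s-s'|\ge4R$ at some time. The difference is preserved while both coordinates are at least $R$. At the first moment from then on when the smaller one is below $R$, the larger one thus exceeds $4R$.

The larger coordinate loses at most $R/\tau$ per step, so it exceeds $R$ for the next $\lfloor3\tau\rfloor$ steps. The path is outside $Q$ during these steps. Meanwhile the smaller coordinate falls below $R/4$, since $R\rho^{\lfloor3\tau\rfloor}\le e^{-2}R$. This contradicts the visit and proves the claim.

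The path is therefore in $U$ whenever $s+s'\ge20R$. It cannot take $n_0$ consecutive steps from $U$, because these would produce $|s-s'|=4R$. Once the sum is below $20R$, at most $40\tau$ steps remain before the visit. Hence $t\le n_0+40\tau$.

Finally, $2R/b\le\sqrt{E/\tau}$ and $E\ge700\tau$ give

$$t+t_*\le E/4+83\tau+\tau\ln(E/\tau)\le E .$$

Lemma 5.3 applies to every start, and (2) proves the proposition. ∎

**Lower bound in Theorem 4.1.** Combine Propositions 5.1 and 5.2 with

$$\min\{L\ell^2,\gamma\sigma^2+\phi\ell\}\le\min\{L\ell^2,\gamma\sigma^2\}+\min\{L\ell^2,\phi\ell\}.\qquad∎$$

### 5.5 Scenario for Bounded Servers

**Lower bound in Theorem 4.3.** The instances of Proposition 5.1 have minimizers in $[-D,D]$. Since $\gamma LE\ge1$, they give $\mathcal E_D\ge c\gamma\sigma^2$.

For the other term, assume $\phi>0$. Use Section 5.3 with

$$d=1,\qquad\lambda=\frac{50\Lambda}{\gamma E}\le\frac L2,\qquad R=\frac\phi{2\lambda}\le D .$$

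Then $\lambda R^2=\gamma E\phi^2/(200\Lambda)$. If $R<8b$, this is at most $C\gamma\sigma^2$ and we are done.

Otherwise, both global minimizers lie in $[0,R]$. A path from $|z|\le D$ that first visits $Q$ at time $t$ has $\rho^tz\ge R/4$. Thus $t\le\tau\ln(4D/R)$. Using $b\ge0.8\gamma\sigma$ and $\Lambda\ge1$, we obtain

$$t+t_*\le2\tau\ln(8D/b)+42\tau\le47\tau\Lambda\le E .$$

Lemma 5.3 and (2) give the claimed bound. ∎

In the instances used in this proof, local training maps $[-D,D]$ into itself. A rule that starts in this interval and forms convex combinations of models never leaves it. The lower bound therefore covers all such rules, whatever their weights.

## 6 Conclusion

We determined the optimal error floor of flexible local SGD up to absolute constants. The result holds for smooth convex losses, bounded-variance noise, $\gamma L\le1/2$, $E\ge2$, and $E_{\max}\ge2E$. In this model, widening the window further cannot improve the order of the floor.

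The minimum training length is the decisive parameter. When $\gamma LE\le1/2$, one step of flexibility lets an efficient server remove the effect of heterogeneity, while the noise term $L\gamma^2E\sigma^2$ is unavoidable. For long training, heterogeneity can return through the term $\gamma\sigma\phi\sqrt E$. Beyond the threshold of Theorem 4.3, bounded servers pay $\gamma E\phi^2$ up to a logarithm.

Three questions remain open: the exact floor for narrow windows under long training, the logarithmic gap in Theorem 4.3, and the floor under stronger assumptions on the noise.

## Appendix A: Details of Proofs

### A.1 Proof of Lemma 4.1

(a) Cocoercivity of $\nabla f$ makes $T$ nonexpansive. Consecutive exact steps therefore have nonincreasing lengths, which gives the displacement bound. The map $z\mapsto x+\gamma\nabla f(z)$ is a contraction, and its fixed point satisfies $Tz=x$.

(b) We have $y_{t+1}=Ty_t-\gamma\xi_t$. The cross term has mean zero, so each step increases $\mathbb E\Vert y_t-T^tz\Vert^2$ by at most $\gamma^2\sigma^2$.

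(c) Subtract $f(u)\ge f(y)+\langle\nabla f(y),u-y\rangle$ from the smoothness upper bound for $f(x)$ at $y$.

(d) Apply (c) with $x=y_{t+1}$ and $y=y_t$, and substitute $\nabla f(y_t)=(y_t-y_{t+1})/\gamma-\xi_t$. Use

$$2\langle y_t-y_{t+1},y_{t+1}-u\rangle=\Vert y_t-u\Vert^2-\Vert y_{t+1}-u\Vert^2-\Vert y_{t+1}-y_t\Vert^2 .$$

The last square absorbs the smoothness term because $\gamma L\le1$. Finally, $-\mathbb E\langle\xi_t,y_{t+1}-u\rangle=\gamma\,\mathbb E\Vert\xi_t\Vert^2\le\gamma\sigma^2$. ∎

### A.2 Proof of Theorem 4.2

Condition on the current model $x$, and put $\Delta=F(x)-F_*$.

*Steering.* For client $i$, the map

$$\Phi(z)=z-T_i^Ez=\gamma\sum_{t<E}\nabla f_i(T_i^tz)$$

is $1/2$-Lipschitz. Let $z_*=x+\Phi(z_*)$, so that $T_i^Ez_*=x$. Then

$$\Vert x-z_*\Vert\le2\Vert\Phi(x)\Vert\le\Vert\nabla f_i(x)\Vert/L .$$

By Lemma 4.1(b), the iteration satisfies

$$\Vert z_{j+1}-z_*\Vert_{\rm rms}\le\tfrac12\Vert z_j-z_*\Vert_{\rm rms}+\ell .$$

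With $a_i=2^{-m}\Vert\nabla f_i(x)\Vert/L$, it follows that

$$\Vert T_i^Ez_m-x\Vert_{\rm rms}\le a_i+2\ell,\qquad\Vert y_E^i-x\Vert_{\rm rms}\le a_i+3\ell .$$

*Bias.* We have

$$\frac1N\sum_i\Vert\nabla f_i(x)\Vert^2\le\Vert\nabla F(x)\Vert^2+\phi^2\le2L\Delta+\phi^2 .$$

Put $\epsilon=4^{-m}\phi^2/L+9L\ell^2$ and $S=\frac1N\sum_i\mathbb E\Vert y_E^i-x\Vert^2$. Since $m\ge2$, we get $LS/2\le\Delta/8+\epsilon$. Lemma 4.1(c) and smoothness now give

$$\langle\mathbb E\hat G,x-x_*\rangle\ge\tfrac78\Delta-\epsilon,\qquad\Vert\mathbb E\hat G\Vert^2\le4L\Delta+2L^2S\le\tfrac92L\Delta+4L\epsilon .$$

*Variance.* Let $\hat G_i=(y_E^i-\tilde y_{E+1}^i)/\gamma$. Compare both uploads with the exact trajectory from $z_m$, whose corresponding difference quotient is $\nabla f_i(T_i^Ez_m)$. Since $E\ge2$ and $\gamma L\le1/4$,

$$\Vert\hat G_i-\nabla f_i(x)\Vert_{\rm rms}\le La_i+2L\ell+\sigma\big(\sqrt E+\sqrt{E+1}\big)\le La_i+3\sigma\sqrt E .$$

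The $\hat G_i$ are independent given $x$. The variance of $\hat G$ is therefore at most $L\Delta/4+2L\epsilon+18E\sigma^2/N$, and

$$\mathbb E\Vert\hat G\Vert^2\le5L\Delta+6L\epsilon+18E\sigma^2/N .$$

*Descent.* For $\eta\le1/(8L)$, these estimates yield

$$\mathbb E\Vert x-\eta\hat G-x_*\Vert^2\le\Vert x-x_*\Vert^2-\eta\Delta+3\eta\epsilon+18\eta^2E\sigma^2/N .$$

Sum over $K$ iterations, divide by $\eta K$, and use convexity. ∎

### A.3 Proof of Lemma 5.2

*The loss.* Let $n=2\lceil20\tau\rceil$ and $\kappa=b/n$, and define the grid $\Gamma=\{j\kappa:|j|\le n\}$. Choose a nondecreasing function $\chi$ that equals $0$ on $[0,b/2]$ and $1$ on $[b,\infty)$. Joining two parabolic arcs gives $0\le\chi'\le4/b$ with $\chi'$ being $16/b^2$-Lipschitz. For $s\ge0$, put

$$\pi(s)=\frac{\rho s}{b}\big(\chi(s+\kappa)-\chi(s)\big),\qquad a'(s)=\lambda s+\frac{b\,\pi(s)}\gamma,$$

and extend $a'$ as an odd function.

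The function $\pi$ vanishes for $s\ge b$, and $0\le\pi\le4/n\le1/(10\tau)$. The function $b\pi$ has Lipschitz constant at most $20/n\le\gamma\lambda/2$. This gives the stated properties of $a$. The mean map $m(s)=s-\gamma a'(s)$ is odd and increasing, and equals $\rho s-b\pi(s)$ for $s\ge0$.

*The kernel.* We define $K$ for $s\ge0$ and extend it by reflection.

- **K1.** If $s\in\Gamma$, put $s^+=\min\{s+\kappa,b\}$. Move to $-b$ with probability $\pi(s)$, and to $\pm s^+$ with probabilities $\frac12\big(1-\pi(s)\pm\rho s/s^+\big)$.
- **K2.** If $s\notin\Gamma$ and $m(s)\le b/2$, round $m(s)$ at random to the adjacent grid points, preserving the mean.
- **K3.** If $s\notin\Gamma$ and $m(s)>b/2$, move to $m(s)$. If that point lies in $\Gamma$, move instead to $m(s)\pm\kappa/2$ with equal probabilities.

The probabilities in K1 are nonnegative because $\pi\le1-\rho$. All three rules have mean $m(s)$. The variance in K1 is at most

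$$(s^+)^2-\rho^2s^2+3\pi(s)b^2\le2b\kappa+\frac{2b^2}\tau+\frac{3b^2}{10\tau}\le\frac{3b^2}\tau=\frac{\gamma^2\sigma^2}2 .$$

In K2 and K3 it is at most $\kappa^2/4$, which is smaller.

*Property (i).* Rule K1 stays in $\Gamma$. Rule K2 lands in $\Gamma\cap[0,b/2]$, since $n$ is even. Under K3 we have $s>b/2$, and the next state is positive, off the grid, and at most

$$\rho s+\kappa/2\le\big(1-1/(2\tau)\big)s .$$

For $s\ge2b$, we have $m(s)=\rho s>b$, so the step is deterministic. These observations and reflection prove (i).

*Property (ii).* Let $\Psi(s)=s\chi(|s|)$. Under K1, the next state $y$ satisfies

$$\mathbb E\Psi(y)=\rho s\chi(s^+)-b\pi(s)=\rho\Psi(s),\qquad|y|\ge s^+ .$$

A chain that starts in $\Gamma\cap[0,b/2]$ has $\Psi=0$ initially. After $n$ or more steps it lies in $\{\pm b\}$, where $\Psi$ is the identity. Its mean is then zero, so its law is uniform.

From $s>b$, at most $\lceil2\tau\ln(2s/b)\rceil$ steps of K3 are followed by one step of K2. The strong Markov property and $n\le40\tau+2$ show that the law is uniform at every time $t\ge2\tau\ln(2s/b)+42\tau$. ∎
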